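\documentclass{article}
\newcommand{\define}{\buildrel \Delta \over =}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cT}{{\cal T}}
\begin{document}

\title{Shannon-McMillan-Breiman Theory for Central Sources\\ on a General Bratteli Diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central source on a Bratteli diagram selects a random infinite path, giving
equal probability to initial segments that end at the same vertex. We study
the self-information of the vertex visited at level $n$, divided by the number
of segments ending there. Kieffer proved that this ratio converges when the
diagram is regular. We show that on every Bratteli diagram, for every ergodic
aperiodic central source, its upper limit is almost surely the maximum entropy
of a generalized Vershik transformation, and we identify all of its limit
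points in the same way. For these sources, the Shannon-McMillan-Breiman theorem
therefore holds if and only if the given Vershik transformation attains the
maximum. For central sources that need not be ergodic, we prove almost sure and
$L^1$ convergence under a series condition that includes the regular case. The
condition is the best possible among those given by level-wise bounds on path
counts and vertex multiplicities.
\end{abstract}

\section{Introduction}

Consider a stationary sequential source with a finite alphabet. The
Shannon-McMillan-Breiman theorem (SMB theorem) \cite{mcmillan,breiman} says that
the self-information of its first $n$ symbols, divided by $n$, converges almost
surely and in $L^1$. The limit is the entropy rate of the ergodic component in
force. There are versions for countable alphabets \cite{chung}, for windows
growing in both directions \cite{tisseur,climenhaga}, for amenable groups
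\cite{lindenstrauss}, and for hyperfinite equivalence relations \cite{nevo}.

Kieffer \cite{kieffer} obtained an SMB theorem in which the block of $n$ symbols
is replaced by a random vertex $X_n$ at level $n$ of a Bratteli diagram. His
diagram is $\beta$-regular: each vertex above level $0$ receives exactly
$\beta\geq2$ edges, and these edges can be ordered so that the sequence of their
sources determines the vertex. If $\mu_n$ is the distribution of $X_n$, then
$-\beta^{-n}\log\mu_n(X_n)$ converges almost surely and in $L^1$
\cite[Thm.\ 5.3]{kieffer}. For an ergodic source the limit is the entropy of
the Vershik transformation \cite[Thm.\ 3.5]{kieffer}.

The present paper drops both regularity requirements. Convergence can then
fail. For ergodic aperiodic central sources, we find exactly what takes its
place: each limit point of the normalized self-information is the solution of a
maximum entropy problem. This yields a necessary and sufficient condition for
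the SMB theorem. We also give a sharp series test, which does not require
ergodicity.

We know of no earlier SMB theorem for the vertices of a general non-regular
diagram. Apart from \cite{kieffer}, two lines of work come closest. Nevo and
Pogorzelski \cite{nevo} read a fixed partition along the classes of an
increasing sequence of finite equivalence relations, whose sizes grow faster
than $\log n$. Their classes are chosen independently of the process being
read. In our problem the shape of the class is part of the message, and that
growth rate is not sufficient (see the remarks after Theorem 1.5). Boyle and
Handelman \cite{boyle} produced topological entropy by giving different orders
to vertices with the same incoming edges. Their method was developed further in
\cite{sugisaki,cecchi}. We borrow their idea of producing entropy by
reordering. In those papers the diagram may be replaced by an equivalent one,
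and every entropy occurs. Here the diagram and the measure are fixed, and we
compute how much entropy can be produced.

{\it Notation and Terminology.}
\begin{itemize}
\item $\log$ has base two and $\ln$ has base $e$. PMF means probability mass
function. $H$ is Shannon entropy and $\EE$ is expected value.
\item $|\cdot|$ is the size of a set or the length of a word, and $\|\cdot\|$
is the $\ell^1$ norm.
\item An automorphism is an invertible measure-preserving map, defined up to a
null set. The Kolmogorov-Sinai entropy of an automorphism $S$ under a measure
$P$ is written $h(S,P)$ or $h(S)$. It may be infinite.
\end{itemize}

{\it Definition: Bratteli diagram.} A Bratteli diagram $D=(V,E)$ has finite
nonempty vertex levels $V_0,V_1,\ldots$ and finitely many edges between
consecutive levels. An edge $e$ leads from its source $s(e)\in V_n$ to its range
$r(e)\in V_{n+1}$. Every vertex emits an edge, and every vertex $v\notin V_0$
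receives a nonempty set $E(v)$ of edges. We write $\Pi(v)$ for the set of paths
from $V_0$ to $v$, and call $d(v)\define|\Pi(v)|$ the {\it height} of $v$. A
vertex of $V_0$ has height $1$.

\subsection{Central information sources}

A {\it central source} on $D$ is a function $\mu:V\to[0,1]$ that restricts to a
PMF on each level and satisfies
\begin{equation}
\frac{\mu(u)}{d(u)}=\sum_{e:\,s(e)=u}\frac{\mu(r(e))}{d(r(e))},\qquad u\in V.
\label{central}\end{equation}
Let $\Omega$ be the space of infinite paths $\omega=(\omega_0,\omega_1,\ldots)$
starting in $V_0$, and let $X_n(\omega)\define s(\omega_n)\in V_n$. By
(\ref{central}), there is a unique probability measure $P$ on $\Omega$ under
which each initial segment in $\Pi(v)$ has probability $\mu(v)/d(v)$. In
particular $P\{X_n=v\}=\mu(v)$ for $v\in V_n$. These are the central measures
of \cite{vershik}.

Let $\cF_n$ be the sigma-field generated by $\omega_n,\omega_{n+1},\ldots$, and
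let $\cF_\infty\define\bigcap_n\cF_n$. The source is {\it ergodic} if $P$ is
trivial on $\cF_\infty$. It is {\it aperiodic} if the non-decreasing sequence
$d(X_n)$ tends to infinity almost surely. Our subject is the {\it normalized
self-information}
$$f(v)\define\frac{-\log\mu(v)}{d(v)}\in[0,\infty],\qquad f_n\define f(X_n).$$

In \cite{kieffer}, mass is carried down from a vertex in equal shares along its
incoming edges. That rule agrees with (\ref{central}) when heights are constant
on each level. Thus on a $\beta$-regular diagram our sources are exactly
Kieffer's, they are all aperiodic, and $f_n=-\beta^{-n}\log\mu(X_n)$. When
heights vary within a level, it is (\ref{central}) that gives measures
preserved by the Vershik transformation, and we treat only this rule.

\subsection{Ordered diagrams and twins}

An {\it ordering} of $D$ is a choice of linear order on each set $E(v)$. Two
vertices of $V_n$ ($n\geq1$) are {\it twins} if the sources of their incoming
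edges, read in order, form the same word. Let $m_n$ be the size of the largest
twin class in $V_n$. A diagram is $\beta$-regular exactly when $|E(v)|=\beta$
for all $v\notin V_0$ and some ordering has $m_n=1$ for all $n$
\cite[Sec.\ 1.3]{kieffer}.

{\bf Example 1.1.} Let $\lambda$ be a PMF on a finite set $K$ of positive
integers, with mean $\bar k>1$. Let $V_0$ be a single vertex, and let
$V_{n+1}=\bigcup_{k\in K}V_n^k$. The vertex $(v_1,\ldots,v_k)$ receives edges
from $v_1,\ldots,v_k$ in that order, so $m_n=1$. Put $Q=1$ on $V_0$ and
$Q(v_1,\ldots,v_k)=\lambda(k)Q(v_1)\cdots Q(v_k)$. On $V_n$, $Q$ is the law of
the first $n$ generations of a Galton-Watson tree. The formula
$$\mu(v)=\bar k^{-n}d(v)Q(v),\qquad v\in V_n,$$
defines a central source with $\EE[1/d(X_n)]=\bar k^{-n}$. The diagram is not
regular if $|K|\geq2$.

\subsection{Generalized Vershik transformations}

Fix an aperiodic central source. A set $G\subset V$ is {\it recurrent} if
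almost every path visits it infinitely often.

{\it Definition: Listed set.} A listed set is a set $W$ with
$V_0\subset W\subset V$, together with a linear order on $\Pi(v)$ for each
$v\in W$, called the {\it list} of $v$. The lists must satisfy the following
condition.
\begin{itemize}
\item {\bf (L):} If $u,v\in W$ and $z$ is a path from $u$ to $v$, then the paths
$yz$ ($y\in\Pi(u)$) occupy consecutive places in the list of $v$, in the order
given by the list of $u$.
\end{itemize}

A recurrent listed set $W$ defines a map $S_W$ on almost all of $\Omega$. Given
$\omega$, find an initial segment that ends in $W$ and is not last in its list,
and replace it by the next entry of the list. Lemma 2.1 shows that $S_W$ is a
well defined automorphism. We call it a {\it generalized Vershik
transformation}. For a recurrent set $G$, define
$$\cT(G)\define\{S_W: W\mbox{ is a recurrent listed set, }W\subset V_0\cup G\}.$$

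An ordering of $D$ makes $V$ itself a listed set: two paths in $\Pi(v)$ are
compared at the highest edge where they differ. The resulting map is the usual
{\it Vershik transformation} $T$. If $W$ is taken to be a union of levels, one
obtains the Vershik transformations of all orderings of all telescopings of
$D$.

\subsection{Organization of Paper}

Section 2 develops the facts we need about the maps $S_W$. Section 3 proves the
next two theorems. The first is our main result.

{\bf Theorem 1.2: Maximum Entropy Theorem.} {\it Let $D$ be any Bratteli
diagram and let $\mu$ be an ergodic aperiodic central source on $D$. For every
recurrent set $G$, the maximum
$$h^*(G)\define\max_{S\in\cT(G)}h(S)\in[0,\infty]$$
exists, and}
$$\limsup_{n\to\infty,\;X_n\in G}f_n=h^*(G)\qquad{\rm a.s.}\;[P].$$

{\bf Theorem 1.3: SMB Criterion.} {\it Let $D$ be any Bratteli diagram and let
$\mu$ be an ergodic aperiodic central source on $D$.}
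\begin{itemize}
\item {\bf (a):} {\it Almost surely, the set of limit points of $\{f_n\}$ in
$[0,\infty]$ is}
$$\{h^*(G):G\mbox{ is recurrent}\}.$$
\item {\bf (b):} {\it Let $T$ be the Vershik transformation of any ordering of
$D$. Then $f_n\to h(T)$ almost surely if and only if $h(T)\geq h(S)$ for every
generalized Vershik transformation $S$.}
\end{itemize}

Section 4 proves the following theorem, whose hypothesis can be checked
directly, and applies it to lossy encoding. We write $P_\omega$ for the ergodic
component of $P$ at $\omega$.

{\bf Theorem 1.4: SMB Theorem.} {\it Let $D$ be any ordered Bratteli diagram,
and let $\mu$ be a central source on $D$, ergodic or not, such that
\begin{equation}
\sum_{n=1}^\infty\Big(\frac1n+\log m_n\Big)\,\EE\Big[\frac1{d(X_n)}\Big]<\infty.
\label{series}\end{equation}
Then $\mu$ is aperiodic, $h(T)<\infty$, and $f_n(\omega)\to h(T,P_\omega)$
almost surely and in $L^1$. In particular, $\EE[f_n]\to h(T)$.}

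Section 5 shows that neither term of the series can be weakened.

{\bf Theorem 1.5: Series Test.} {\it Let $\{d_n:n\geq1\}$ and
$\{\bar m_n:n\geq1\}$ be sequences of positive integers, the first
non-decreasing and unbounded. Let $\cal D$ be the class of ordered diagrams in
which, for each $n\geq1$, all heights in $V_n$ are at least $d_n$ and
$m_n\leq\bar m_n$. Then $\{f_n\}$ converges almost surely for every central
source on every diagram in $\cal D$ if and only if
\begin{equation}
\sum_{n=1}^\infty\frac1{d_n}\Big(\frac1n+\log\bar m_n\Big)<\infty.
\label{test}\end{equation}
If the series diverges, some diagram in $\cal D$ has exactly one central
source, and $\liminf_nf_n=0$ and $\limsup_nf_n=\infty$ on every path. When
$d_n=\beta^n$, this diagram can be chosen with $|E(v)|=\beta$ for all
$v\notin V_0$.}

{\bf Remarks.}
\begin{itemize}
\item Kieffer's SMB theorem is the case $|E(v)|=\beta$, $m_n=1$ of Theorem 1.4.
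\item In the absence of twins, the numbers $|E(v)|$ may be arbitrary as long as
the heights grow at least like $(\log n)^{1+\epsilon}$. Growth like
$\log n\,\log\log n$ is not enough.
\item When $|E(v)|=\beta$, twin classes of size up to $2^{\beta^n/n^2}$ can be
allowed, but those of size about $2^{\beta^n/n}$ cannot.
\item In Example 1.1, the entropy of $Q$ on $V_n$ is
$H(\lambda)(\bar k^n-1)/(\bar k-1)$. Theorem 1.4 applies and gives
$h(T)=H(\lambda)/(\bar k-1)$.
\end{itemize}

\section{Some Theory of Generalized Vershik Transformations}

In this section $D$ is any Bratteli diagram and $\mu$ is an aperiodic central
source on $D$.

\subsection{Blocks and Tiles}

The {\it $n$-block} of $\omega$ consists of the $d(X_n)$ paths that agree with
$\omega$ from edge $\omega_n$ onward. The union of these blocks over $n$ is the
{\it tail class} of $\omega$. Replacing one initial segment by another with the
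same endpoint preserves $P$. Hence conditional expectation given $\cF_n$ is the
average over the $n$-block.

Let $A$ be a finite set with $V_0\subset A\subset V$, and let $Y_A(\omega)$ be
the last vertex of $A$ visited by $\omega$. If $Y_A(\omega)\in V_n$, we call the
$n$-block of $\omega$ its {\it $A$-tile}. For $v\in A\cap V_n$, the event
$\{Y_A=v\}$ belongs to $\cF_n$. It follows that the $A$-tiles partition
$\Omega$. It also follows that averaging over the $A$-tile is conditional
expectation given the sigma-field of measurable unions of $A$-tiles.

For the rest of this section, fix a recurrent listed set $W$ and put
$$W^n\define W\cap(V_0\cup\cdots\cup V_n).$$
Let $\cA_n$ be the sigma-field of measurable unions of $W^n$-tiles. The tiles
grow with $n$, so $\cA_n$ decreases. The list of $Y_{W^n}(\omega)$ orders the
$W^n$-tile of $\omega$. Let $a_n$ and $b_n$ be the numbers of paths before and
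after $\omega$ in this order, and let $\ell_n\define a_n+b_n+1=d(Y_{W^n})$.

{\bf Lemma 2.1.} {\it Almost surely $a_n\to\infty$ and $b_n\to\infty$. The map
$S=S_W$ is an automorphism, and the $W^n$-tile of $\omega$, in order, is
$(S^t\omega:-a_n\leq t\leq b_n)$. Up to null sets, the sigma-field of
$S$-invariant events equals both $\cF_\infty$ and $\bigcap_n\cA_n$.}

{\it Proof.} Recurrence and aperiodicity give $\ell_n\to\infty$ almost surely.
By (L), each $W^n$-tile is an interval of a $W^{n+1}$-tile and keeps its order
there. Thus $a_n$ and $b_n$ are non-decreasing. Averaging over tiles gives
$P\{a_n<k\}\leq\EE[k/\ell_n]\to0$ for each $k$, and likewise for $b_n$.

Let $\Omega'$ be the set on which $a_n,b_n\to\infty$. It has probability one
and is a union of tail classes. Each of these classes is the increasing union
of the tiles of any one of its paths, so it is ordered like $\mathbb Z$. The
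map $S$ is the successor map of this order, and is therefore a bimeasurable
bijection of $\Omega'$. On each member of a countable measurable partition of
$\Omega'$, it replaces a fixed initial segment by another with the same
endpoint. Hence it preserves $P$. Finally, a subset of $\Omega'$ is
$S$-invariant exactly when it is a union of tail classes, and this holds
exactly when it is a union of $W^n$-tiles for every $n$. \hfill$\Box$

\subsection{Information along Tiles}

Let $\xi$ be a countably-valued random object on $\Omega$ with $H(\xi)<\infty$.
For integers $i\leq j$, put
$$J[i,j](\omega)\define-\log P\{\omega':\xi(S^t\omega')=\xi(S^t\omega),\;i\leq t\leq j\},$$
and put $J[i,j]=0$ if $j<i$. When the endpoints are random, they are evaluated
at $\omega$ and held fixed inside the probability. Let
$g_k\define J[-k,0]-J[-k,-1]$ be the conditional self-information of $\xi$
given its $k$ preceding values. We use these classical facts
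\cite{chung}, \cite[Sec.\ 6.2]{petersen}:
\begin{itemize}
\item $g_k$ converges almost surely to the conditional self-information $g$ of
$\xi$ given its whole past, and $g^*\define\sup_kg_k$ is integrable.
\item $\EE[g]$ equals the entropy rate $h(S;\xi)$ of the process
$\{\xi\circ S^t\}$.
\end{itemize}

The next lemma is a form of the two-sided SMB theorem; compare
\cite{tisseur,climenhaga}. We include a proof, which follows Breiman's
decomposition \cite{breiman}.

{\bf Lemma 2.2.} {\it Each of the sequences
$$\frac{J[-a_n,b_n-1]}{\ell_n},\qquad\frac{J[-a_n,b_n]}{\ell_n},\qquad\frac{J[-a_n-1,b_n]}{\ell_n}$$
converges to $\EE[g|\cF_\infty]$ almost surely and in $L^1$.}

{\it Proof.} The chain rule gives $J[i,j]=\sum_{t=i}^jg_{t-i}\circ S^t$. Inside
a tile, $a_n(S^t\omega)=a_n(\omega)+t$. So the three ratios equal
$\EE[Z_n|\cA_n]$, where $Z_n$ is, respectively,
$$g_{a_n}1_{\{b_n>0\}},\qquad g_{a_n},\qquad g_{a_n+1}+1_{\{a_n=0\}}\,(g_0\circ S^{-1}).$$
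In each case $Z_n\to g$ almost surely and $0\leq Z_n\leq g^*+g^*\circ S^{-1}$.
By the reverse martingale theorem, $\EE[g|\cA_n]\to\EE[g|\cF_\infty]$ almost
surely and in $L^1$. Dominated convergence now gives the $L^1$ statement. For
the almost sure statement we argue as in \cite{blackwell}. With
$\Delta_k=\sup_{n\geq k}|Z_n-g|$,
$$\limsup_{n\to\infty}\EE[\,|Z_n-g|\;|\cA_n]\leq\EE[\Delta_k|\cF_\infty]\qquad{\rm a.s.},$$
and the right side decreases to $0$ almost surely as $k\to\infty$.
\hfill$\Box$

{\bf Lemma 2.3.} {\it If $\mu$ is ergodic, then}
$$\liminf_{n\to\infty,\;X_n\in W}f_n\geq h(S_W)\qquad{\rm a.s.}\;[P].$$

{\it Proof.} Let $\xi$ record the first $k$ edges of a path. Suppose $n\geq k$
and $X_n\in W$. The $W^n$-tile of $\omega$ is then its $n$-block, and the first
$n$ edges of $\omega$ determine $a_n$, $b_n$, and $\xi(S^t\omega)$ for
$-a_n\leq t\leq b_n$. Hence $\mu(X_n)/d(X_n)\leq2^{-J[-a_n,b_n]}$, that is,
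$$f_n\geq\frac{J[-a_n,b_n]}{\ell_n}-\frac{\log\ell_n}{\ell_n}.$$
By Lemma 2.2 and ergodicity, the right side tends to $h(S;\xi)$. As
$k\to\infty$, the partitions defined by $\xi$ increase and generate the Borel
sets, so $h(S;\xi)\to h(S)$. \hfill$\Box$

\section{Maximum Entropy Theorem}

Throughout this section $\mu$ is an ergodic aperiodic central source. Lemma 2.3
bounds the entropy of every member of $\cT(G)$. Our task is to build a listed
set that attains the bound.

We would like to use vertices at which $f$ is near its upper limit, and to
choose their lists so that a list nearly identifies its vertex. Such vertices
may have very small probability on each single level, and their blocks may lie
inside one another. We therefore add them in many finite layers, at widely
separated heights, with little nesting within a layer. This follows the plan of
the Ornstein-Weiss quasi-tiling \cite{ornstein}. The lists come from a random
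coding argument. A layer that covers probability $\rho$ with nesting at most
$\epsilon$ loses, up to a small error, at most a fraction $\epsilon\rho$ of the
entropy. We shall arrange that $\sum\rho=\infty$ and
$\sum\epsilon\rho<\infty$.

\subsection{An Entropy Functional}

Let $p$ be a non-negative function on a finite set of nonempty words, with
total mass at most $1$. Write $p_\ell$ for the mass of the words of length
$\ell$, and define
$$\Phi(p)\define\sum_{w:\,p(w)>0}\frac{p(w)}{|w|}\log\frac{p_{|w|}}{p(w)}.$$
The functional $\Phi$ is non-negative, continuous, and homogeneous of degree
one. Also, $\Phi(p+p')=\Phi(p)+\Phi(p')$ if $p$ and $p'$ are carried by disjoint
sets of lengths.

{\bf Lemma 3.1.} {\it For an integer $L\geq3$, let
$\kappa(L)\define L^{-1}\log L+(L-1)^{-1}$. Then}
$$\Phi(p)\geq\sum_{|w|\geq L}\frac{p(w)}{|w|}\log\frac1{p(w)}-\kappa(L).$$

{\it Proof.} Discard the terms of $\Phi(p)$ with $|w|<L$, which are
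non-negative. What remains is the displayed sum minus
$\sum_{\ell\geq L}\ell^{-1}p_\ell\log(1/p_\ell)$. Since $\log x\leq x$, we have
$p_\ell\log(1/p_\ell)\leq p_\ell\log\ell+1/\ell$. Divide by $\ell$ and sum over
$\ell\geq L$. \hfill$\Box$

Let $W$ be a finite listed set and let $V_0\subset A\subset W$. For $v\in W$,
go through the list of $v$ and write down the last vertex of $A$ on each path.
This gives a word $w_A(v)$ of length $d(v)$. For a non-negative function $\nu$
on $W$ with mass at most $1$, let $\Phi_A(\nu)$ be the value of $\Phi$ at the
image of $\nu$ under $w_A$. We define
$$\Phi(A,W)\define\Phi_A(\pi),\qquad\mbox{where $\pi$ is the PMF of $Y_W$}.$$

{\bf Lemma 3.2.} {\it Let $W$ be a recurrent listed set, and let $A$ be a finite
set with $V_0\subset A\subset W$. Then
$\limsup_{n\to\infty}\Phi(A,W^n)\leq h(S_W)$.}

{\it Proof.} Let $S=S_W$ and $\xi=Y_A$. For a word $w$, let $Q(w)$ be the
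probability that $(\xi,\xi\circ S,\ldots,\xi\circ S^{|w|-1})=w$. Take $n$ so
large that $A\subset W^n$. A path does not visit $A$ after $Y_{W^n}$, so the
values of $\xi$ along its $W^n$-tile spell the word $w_A(Y_{W^n})$. Let $p$ be
the PMF of this word. Since $Q$ is a PMF on the words of each fixed length,
non-negativity of relative entropy gives
$$\Phi(A,W^n)\leq\sum_{w:\,p(w)>0}\frac{p(w)}{|w|}\log\frac1{Q(w)}=\EE\Big[\frac{J[-a_n,b_n]}{\ell_n}\Big].$$
By Lemma 2.2, the right side tends to $h(S;\xi)\leq h(S)$. \hfill$\Box$

\subsection{Adding One Layer}

{\bf Lemma 3.3.} {\it Let $G$ be recurrent and let $0<\epsilon<1$. There is a
finite set $U\subset G$, visited with probability at least $\epsilon/2$, such
that for each $v\in U$ at most $\epsilon d(v)$ of the paths in $\Pi(v)$ visit
$U\setminus\{v\}$.}

{\it Proof.} Examine the levels in increasing order. Select $v\in G$ if at most
$\epsilon d(v)$ paths in $\Pi(v)$ visit a vertex selected at a lower level. Let
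$C$ be the event that some selected vertex is visited.

Suppose $X_n\in G$. If $X_n$ was selected, the whole $n$-block lies in $C$. If
it was not, more than a fraction $\epsilon$ of the block lies in $C$. Thus,
almost surely, $P(C|\cF_n)\geq\epsilon$ for infinitely many $n$. The reverse
martingale theorem gives $P(C|\cF_\infty)\geq\epsilon$, so $P(C)\geq\epsilon$.
Let $U$ consist of the selected vertices up to a sufficiently high level.
\hfill$\Box$

We say that a vertex lies {\it above} a finite set $W$ if its level exceeds the
level of every vertex of $W$.

{\bf Lemma 3.4.} {\it Let $W$ be a finite listed set. Let $G$ be a recurrent set
on which $f\geq\gamma$, where $0\leq\gamma<\infty$. Let $0<\epsilon\leq1/2$ and
$\delta>0$. Then there are a finite set $U\subset G$ above $W$, and lists for
its vertices, that extend $W$ to a listed set $W'=W\cup U$ with the following
properties. The number $\rho\define P\{Y_{W'}\in U\}$ is at least $\epsilon/2$,
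and for every $A$ with $V_0\subset A\subset W$,}
\begin{align}
P\{Y_{W'}\in A\}&\leq(1-\rho)P\{Y_W\in A\}+\delta,\label{cover}\\
\Phi(A,W')&\geq(1-\epsilon\rho)\min\{\Phi(A,W),\gamma\}-4\delta.\label{keep}
\end{align}

{\it Part 1 of Proof: Choice of $U$.} Let $M$ be the number of sets $A$ with
$V_0\subset A\subset W$. By uniform continuity, choose $\eta\in(0,\delta)$ so
that
\begin{equation}
|\Phi_A(\nu)-\Phi_A(\nu')|\leq\delta\quad\mbox{whenever}\quad\|\nu-\nu'\|\leq3\eta,
\label{cont}\end{equation}
for all these $A$ and all non-negative $\nu,\nu'$ on $W$ of mass at most $1$.
Choose an integer $L\geq3$, larger than every height in $W$, so that
\begin{equation}
\kappa(L)+\frac{\log(M+1)}L\leq\delta,\qquad|W|\log(\ell+1)\leq\delta\ell\quad(\ell\geq L).
\label{large}\end{equation}

Let $\pi$ be the PMF of $Y_W$. For $v$ above $W$, let $\pi_v$ be the PMF of the
last vertex of $W$ on a uniformly chosen path in $\Pi(v)$. For large $n$ we have
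$\pi_{X_n}(u)=P(Y_W=u|\cF_n)$, and by ergodicity this tends to $\pi(u)$ almost
surely. Hence the set
$$G'=\{v\in G:\;v\mbox{ is above }W,\;\;d(v)\geq L,\;\;\|\pi_v-\pi\|\leq\eta\}$$
is recurrent. Choose $U\subset G'$ by Lemma 3.3. Since $U$ is above $W$, the
event $\{Y_{W'}\in U\}$ is the event that $U$ is visited. So
$\rho\geq\epsilon/2$.

Let $\pi'$ be the PMF of $Y_{W'}$. It does not depend on the lists. Given
$Y_{W'}=v\in U$, the initial segment ending at $v$ is uniform on $\Pi(v)$.
Therefore $\pi(u)=\pi'(u)+\sum_{v\in U}\pi'(v)\pi_v(u)$ for $u\in W$, and
\begin{equation}
\|\pi'|_W-(1-\rho)\pi\|\leq\eta.
\label{old}\end{equation}
This proves (\ref{cover}).

{\it Part 2 of Proof: A random list.} Fix $v\in U$, and suppose that lists have
been chosen for the vertices of $U$ at lower levels. Cut each path in $\Pi(v)$
at the last vertex $u$ of $W'\setminus\{v\}$ that it visits. This partitions
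$\Pi(v)$ into {\it pieces} $\Pi(u)z$, where $z$ is a path from $u$ to $v$ with
no interior vertex in $W'$. Call a piece {\it old} if $u\in W$ and {\it new} if
$u\in U$.

Order each piece by the list of $u$. Placing the pieces one after another, in
any order, gives a list for $v$. This list satisfies (L), by induction on the
level, because any path from another vertex of $W'$ to $v$ can be cut in the
same way. The word $w_A(v)$ is the concatenation of the words $w_A(u)$ of the
pieces.

Let $d^\circ$ be the number of paths in old pieces. The paths in new pieces are
those that visit $U\setminus\{v\}$, so $d^\circ\geq(1-\epsilon)d(v)$. Let
$\pi^\circ$ be the PMF of the last vertex of $W$ on a path chosen uniformly from
the union of the old pieces. Counting paths, we find
$$d^\circ(\pi^\circ-\pi)=d(v)(\pi_v-\pi)-\sum_{{\rm new}\;\Pi(u)z}d(u)(\pi_u-\pi).$$
Thus $\|\pi^\circ-\pi\|\leq\eta(1+\epsilon)/(1-\epsilon)\leq3\eta$.

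Fix one arrangement of the pieces. For each $\ell$, independently, permute the
old pieces of size $\ell$ uniformly at random among their places. Fix $A$. Let
$n_w$ be the number of old pieces whose word is $w$, and let
$N_\ell=\sum_{|w|=\ell}n_w$. The boundaries between pieces do not move, so the
random word $w_A(v)$ is uniform on a set of
$$K_A=\frac{\prod_\ell N_\ell!}{\prod_wn_w!}$$
words. For positive integers $k_1,\ldots,k_j$ with sum $k$, the method of types
\cite[Thm.\ 11.1.3]{cover} gives
$$\log\frac{k!}{k_1!\cdots k_j!}\geq\sum_ik_i\log\frac k{k_i}-j\log(k+1).$$
At most $|W|$ words have $n_w>0$, and the image of $\pi^\circ$ under $w_A$ gives
$w$ the mass $|w|n_w/d^\circ$. Applying the bound to each length, and then
(\ref{cont}) and (\ref{large}), we obtain
\begin{align*}
\log K_A&\geq d^\circ\,\Phi_A(\pi^\circ)-|W|\log(d(v)+1)\\
&\geq d(v)\,[(1-\epsilon)\Phi(A,W)-2\delta].
\end{align*}
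Put $\alpha_A\define(1-\epsilon)\min\{\Phi(A,W),\gamma\}-2\delta$. Since
$\pi'(v)\leq\mu(v)\leq2^{-\gamma d(v)}$, we have
\begin{equation}
1/K_A\leq2^{-\alpha_Ad(v)},\qquad\pi'(v)\leq2^{-\alpha_Ad(v)}.
\label{small}\end{equation}

{\it Part 3 of Proof: Choice of the lists.} Treat the vertices of $U$ one at a
time, in order of non-decreasing level. At any moment, let $p_A(w)$ be the sum
of $\pi'(u)$ over the vertices $u\in U$ already treated for which $w_A(u)=w$.
We maintain the bounds
\begin{equation}
p_A(w)\leq(M+1)2^{-\alpha_A|w|}\qquad\mbox{for all $A$ and $w$}.
\label{load}\end{equation}
They hold at the start, when $p_A=0$. Let $v$ be the next vertex. The total mass
of $p_A$ is at most $1$, so under the random list of Part 2 the expected value
of $p_A(w_A(v))$ is at most $1/K_A$. By (\ref{small}), some outcome satisfies
$$\sum_A2^{\alpha_Ad(v)}p_A(w_A(v))\leq M.$$
Give $v$ this list. For each $A$, the function $p_A$ changes only at the word
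$w_A(v)$, where it increases by $\pi'(v)$. By the second inequality in
(\ref{small}), the bounds (\ref{load}) still hold.

{\it Part 4 of Proof: The entropy estimate.} When all of $U$ has been treated,
$p_A$ is the image of $\pi'|_U$ under $w_A$. It has mass $\rho$ and is carried
by words of length at least $L$. Lemma 3.1, (\ref{load}) and (\ref{large}) give
$$\Phi(p_A)\geq\rho\alpha_A-\delta.$$
By (\ref{old}), (\ref{cont}) and homogeneity,
$$\Phi_A(\pi'|_W)\geq(1-\rho)\Phi(A,W)-\delta.$$
The words of the vertices of $W$ are shorter than $L$, so $\Phi(A,W')$ is the
sum of the two left sides. Adding the inequalities gives (\ref{keep}).
\hfill$\Box$

\subsection{Proof of Theorem 1.2}

The upper limit in the theorem is $\cF_\infty$-measurable, so it is almost
surely a constant $c\in[0,\infty]$. By Lemma 2.3, $h(S)\leq c$ for every
$S\in\cT(G)$. We construct $S\in\cT(G)$ with $h(S)\geq c$.

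{\it Part 1: The construction.} Choose finite numbers
$0\leq c_1\leq c_2\leq\cdots$ tending to $c$, with $c_k<c$ if $c>0$. Each set
$G_k=\{v\in G:f(v)\geq c_k\}$ is recurrent. Start with $W_0=V_0$ and
$\sigma_0=0$. For $k\geq1$, apply Lemma 3.4 to $W_{k-1}$ and $G_k$ with
$$\gamma=c_k,\qquad\epsilon=\epsilon_k\define(2+\sigma_{k-1})^{-2},\qquad\delta=2^{-k}.$$
This gives a listed set $W_k=W_{k-1}\cup U_k$ and a number $\rho_k$. Put
$\sigma_k=\sigma_{k-1}+\rho_k$.

If $\{\sigma_k\}$ were bounded, the numbers $\rho_k\geq\epsilon_k/2$ would be
bounded away from $0$, a contradiction. Also, $\rho_k\leq1$ implies
$$\epsilon_k\rho_k\leq\frac{\rho_k}{(1+\sigma_k)^2}\leq\int_{\sigma_{k-1}}^{\sigma_k}\frac{dx}{(1+x)^2}.$$
Therefore
\begin{equation}
\sum_k\rho_k=\infty,\qquad\sum_k\epsilon_k\rho_k\leq1.
\label{sums}\end{equation}
Let $W=\bigcup_kW_k$. It is a listed set contained in $V_0\cup G$. Write $Y_k$
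for $Y_{W_k}$.

{\it Part 2: $W$ is recurrent.} Fix $j$, and for $k\geq j$ let
$x_k=P\{Y_k\in W_j\}$. This is the probability of avoiding
$U_{j+1}\cup\cdots\cup U_k$, so it is non-increasing in $k$. By (\ref{cover}),
$$\rho_kx_{k-1}\leq x_{k-1}-x_k+2^{-k},\qquad k>j.$$
Hence $\sum_{k>j}\rho_kx_{k-1}<\infty$, and (\ref{sums}) forces $x_k\to0$. Thus
almost every path visits infinitely many of the sets $U_k$. It follows that
$S=S_W$ belongs to $\cT(G)$ and that
\begin{equation}
d(Y_k)\to\infty,\qquad\liminf_{k\to\infty}f(Y_k)\geq c\qquad{\rm a.s.}\;[P].
\label{good}\end{equation}

{\it Part 3: The entropy of $S$.} For $v\in W_j$, the word $w_{W_j}(v)$ consists
of $d(v)$ copies of the letter $v$. Distinct vertices of $W_j$ therefore have
distinct words. Since $P\{Y_j=v\}\leq\mu(v)$, Lemma 3.1 gives
$$\Phi(W_j,W_j)\geq\EE[f(Y_j)1_{\{d(Y_j)\geq L\}}]-\kappa(L),\qquad L\geq3.$$
Apply Fatou's lemma and (\ref{good}), and then let $L\to\infty$. We obtain
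\begin{equation}
\liminf_{j\to\infty}\Phi(W_j,W_j)\geq c.
\label{start}\end{equation}

Fix $j\geq1$, and put $\phi_k=\min\{\Phi(W_j,W_k),c_j\}$ for $k\geq j$. Since
$c_k\geq c_j$, inequality (\ref{keep}) gives
$$\phi_k\geq(1-\epsilon_k\rho_k)\phi_{k-1}-4\cdot2^{-k},\qquad k>j.$$
Each $W_k$ is a truncation $W^n$ of $W$, with $n\to\infty$ as $k\to\infty$.
Iterating the last inequality and applying Lemma 3.2 with $A=W_j$, we find
$$h(S)\geq\Big(1-\sum_{k>j}\epsilon_k\rho_k\Big)\min\{\Phi(W_j,W_j),c_j\}-4\cdot2^{-j}.$$
By (\ref{sums}) and (\ref{start}), the right side tends to $c$ as $j\to\infty$.
\hfill$\Box$

\subsection{Proof of Theorem 1.3}

{\it Part 1: Proof of (a).} For each member $I$ of a countable base of
$[0,\infty]$, the event that $f_n\in I$ infinitely often has probability $0$ or
$1$. Hence the set of limit points of $\{f_n\}$ is almost surely a fixed set
$\Lambda$. By Theorem 1.2, $h^*(G)\in\Lambda$ for each recurrent $G$.

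Conversely, let $c\in\Lambda$, and let $I_1\supset I_2\supset\cdots$ be a base
of open neighborhoods of $c$. Choose levels $n_1<n_2<\cdots$ so that
$$P\{f_n\in I_j\mbox{ for some }n\in(n_j,n_{j+1}]\}\geq1-2^{-j}.$$
Let $G$ be the union over $j$ of the sets of vertices $v$ that have level in
$(n_j,n_{j+1}]$ and satisfy $f(v)\in I_j$. By the Borel-Cantelli lemma, $G$ is
recurrent. Along the visits to $G$ we have $f_n\to c$, so $h^*(G)=c$ by Theorem
1.2.

{\it Part 2: Proof of (b).} Lemma 2.3 with $W=V$ and Theorem 1.2 with $G=V$ give
$$h(T)\leq\liminf_{n\to\infty}f_n\leq\limsup_{n\to\infty}f_n=h^*(V)\qquad{\rm a.s.}\;[P].$$
So $f_n\to h(T)$ almost surely if and only if $h(T)=h^*(V)$. \hfill$\Box$

{\bf Remark.} Ergodicity cannot be omitted from Theorem 1.2. Let $V_0$ be a
single vertex, let $V_{n+1}=V_n\times\{0,1\}^{4^n}$, and let $(u,x)$ receive two
edges, both from $u$. The uniform PMFs form a central source with
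$f_n\to\infty$. Each ergodic component follows one fixed sequence of vertices,
so its own normalized self-information is $0$. By Lemma 2.3 and the ergodic
decomposition of entropy, every generalized Vershik transformation has entropy
$0$.

\section{Shannon-McMillan-Breiman Theorem}

In this section $D$ is an ordered diagram and $\mu$ is a central source
satisfying (\ref{series}). Put $\theta_n\define\EE[1/d(X_n)]$. This sequence is
non-increasing and $\sum_n\theta_n/n<\infty$, so $\theta_n\to0$ and $\mu$ is
aperiodic. We use Section 2 with $W=V$ and $S=T$, working on the set $\Omega'$
from the proof of Lemma 2.1. The $W^n$-tiles are now the $n$-blocks, and
$\ell_n=d(X_n)$.

Number the members of each twin class $1,2,\ldots$, and let ${\rm rk}(v)$ be the
number given to $v$. As in \cite{kieffer}, let $N$ be the level up to which $T$
alters the path:
$$N\define\min\{n\geq1:b_n>0\}.$$
A path is last in its $n$-block exactly when $N>n$. Define the random word
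$$\xi\define(X_0,{\rm rk}(X_1),\ldots,{\rm rk}(X_{N-1})).$$
Its length is $N$, so $\xi$ determines $N$.

{\bf Lemma 4.1.} {\it $H(\xi)<\infty$.}

{\it Proof.} Averaging over $n$-blocks gives $P\{N>n\}=\theta_n$. Since
$\ln N\leq\sum_{n=1}^{N-1}1/n$, we have $\EE[\ln N]\leq\sum_n\theta_n/n<\infty$.
Comparison with the PMF $n\mapsto1/(n(n+1))$ yields
$H(N)\leq\EE[\log(N(N+1))]<\infty$. Given $N$, the word $\xi$ has at most
$|V_0|m_1\cdots m_{N-1}$ possible values. Hence
$$H(\xi)\leq H(N)+\log|V_0|+\sum_{n\geq1}\theta_n\log m_n,$$
which is finite by (\ref{series}). \hfill$\Box$

{\bf Lemma 4.2.} {\it The sequence $\{\xi(T^t\omega):t\in{\mathbb Z}\}$
determines $\omega\in\Omega'$. For $n\geq1$, almost surely,}
\begin{equation}
J[-a_n,b_n-1]\leq-\log\frac{\mu(X_n)}{d(X_n)}\leq J[-a_n-1,b_n].
\label{sandwich}\end{equation}

{\it Proof.} Fix $\omega\in\Omega'$ and write $a=a_n(\omega)$, $b=b_n(\omega)$.
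The middle term of (\ref{sandwich}) is the self-information of the first $n$
edges of $\omega$.

For $-a\leq t<b$, the path $T^t\omega$ is not last in its $n$-block. So
$N(T^t\omega)\leq n$, and $\xi(T^t\omega)$ is determined by the first $n$ edges
of $T^t\omega$. These are determined by $t$ and the first $n$ edges of $\omega$.
This proves the left inequality.

Now suppose that $\omega'\in\Omega'$ and $\xi(T^t\omega')=\xi(T^t\omega)$ for
$-a-1\leq t\leq b$. The values of $N$ agree at these times, and they exceed $n$
at $t=-a-1$ and at $t=b$. Hence, for each $i\leq n$, the time interval $[-a,b]$
is cut into complete $i$-blocks in the same way along both orbits. For $i=n$
there is a single block.

We show by induction on $i\leq n$ that corresponding $i$-blocks have the same
value of $X_i$. For $i=0$ this value is the first letter of $\xi$. For $i\geq1$,
the values of $X_{i-1}$ on the successive $(i-1)$-blocks inside an $i$-block
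give the twin class of $X_i$. At the last path of the $i$-block we have $N>i$,
so $\xi$ there gives ${\rm rk}(X_i)$. The class and the rank determine $X_i$.

Thus the initial segments of length $n$ of $\omega$ and $\omega'$ end at the
same vertex and have the same place in its list, so they are equal. This proves
the right inequality. Letting $n\to\infty$ proves the first assertion.
\hfill$\Box$

\subsection{Proof of Theorem 1.4}

Divide (\ref{sandwich}) by $d(X_n)$ and apply Lemmas 4.1 and 2.2. The ratio
$(\log d(X_n))/d(X_n)$ is bounded and tends to $0$ almost surely. Hence
$f_n\to\EE[g|\cF_\infty]$ almost surely and in $L^1$.

It remains to identify the limit. By Lemma 4.2, $\xi$ is a generator for every
$T$-invariant probability measure carried by $\Omega'$. In particular,
$h(T)=\EE[g]\leq H(\xi)<\infty$. The invariant events of a stationary process
are measurable with respect to its past, up to null sets. So for almost every
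$\omega$, the conditional distribution of $\xi$ given its past is the same under
$P_\omega$ as under $P$. By concavity of entropy, $\xi$ also has finite entropy
under almost every $P_\omega$. Therefore, almost surely,
$$\EE[g|\cF_\infty](\omega)=\int g\,dP_\omega=h(T,P_\omega),$$
as required. \hfill$\Box$

\subsection{Fixed-Rate Lossy Encoding}

Theorem 1.4 carries the lossy encoding theory of \cite[Sec.\ 6]{kieffer} over to
vertices of unequal heights. Let $R>0$. A rate $R$ code on $V_n$ assigns to $v$
a binary word of length $\lceil Rd(v)\rceil$. The decoder receives this word
and $d(v)$. Let $\varepsilon_n(R)$ be the least probability, over all such codes
and decoders, that $X_n$ is decoded incorrectly.

{\bf Corollary 4.3.} {\it Assume (\ref{series}). If $P\{h(T,P_\omega)=R\}=0$,
then}
$$\lim_{n\to\infty}\varepsilon_n(R)=P\{h(T,P_\omega)>R\}.$$

{\it Proof.} At most $2^{R\ell}$ vertices of $V_n$ have height $\ell$ and
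$f\leq R$. All of them can be decoded correctly, so
$\varepsilon_n(R)\leq P\{f_n>R\}$. Conversely, any code correctly decodes at
most $2^{R\ell+1}$ vertices of height $\ell$. For $\delta>0$, those among them
with $f>R+\delta$ have total probability at most $2^{1-\delta\ell}$. Hence
$$\varepsilon_n(R)\geq P\{f_n>R+\delta\}-P\{d(X_n)<L\}-\sum_{\ell\geq L}2^{1-\delta\ell}.$$
Apply Theorem 1.4, letting $n\to\infty$, then $L\to\infty$, and then
$\delta\to0$. \hfill$\Box$

\section{Sharpness of the Series Condition}

If (\ref{test}) holds, then (\ref{series}) holds for every central source on
every diagram in $\cal D$, and Theorem 1.4 gives convergence. To complete the
proof of Theorem 1.5, we construct a counterexample when the series in
(\ref{test}) diverges. We begin with diagrams whose heights are constant on
each level.

{\bf Lemma 5.1.} {\it Let $1=q_0,q_1,q_2,\ldots$ be an unbounded sequence of
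positive integers, each dividing the next. Let $l_1,l_2,\ldots$ be positive
integers with $\sum_nq_n^{-1}\log l_n=\infty$. There is an ordered diagram with
the following properties.}
\begin{itemize}
\item {\bf (a):} {\it For $n\geq1$, each vertex of $V_n$ receives $q_n/q_{n-1}$
edges and so has height $q_n$. Also $m_n\leq l_n$.}
\item {\bf (b):} {\it Infinitely many levels consist of a single vertex, and
there is exactly one central source.}
\item {\bf (c):} {\it There are levels $j_1<j_2<\cdots$ such that $f\geq k$
throughout $V_{j_k}$.}
\end{itemize}

{\it Proof.} Let $V_0$ be a single vertex. Round $k$ of the construction starts
from a level $i$ with $|V_i|=1$. Choose $j=j_k>i$ with
$\sum_{n=i+1}^jq_n^{-1}\log l_n\geq k+1$. For $i<n\leq j$, put
$$V_n=V_{n-1}^{\,q_n/q_{n-1}}\times\{1,\ldots,l_n\}.$$
A vertex receives edges from the letters of its first component, in order. The
twin classes have size $l_n$, and
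$$\frac{\log|V_j|}{q_j}=\sum_{n=i+1}^j\frac{\log l_n}{q_n}\geq k+1.$$

Next choose $i'>j$ with $q_{i'}/q_j\geq|V_j|$. Let $x$ be a word of length
$q_{i'}/q_j$ that runs cyclically through $V_j$. Every letter occurs in $x$,
with relative frequency at most $2/|V_j|$. For $j<n\leq i'$, cut $x$ into
consecutive subwords of length $q_n/q_j$, and let $V_n$ have one vertex for each
distinct subword obtained. Such a vertex receives edges from its consecutive
subwords of length $q_{n-1}/q_j$, in order. These levels have $m_n=1$, and
$V_{i'}$ is the single vertex $x$. Round $k+1$ starts there.

This gives (a). Equation (\ref{central}) carries any PMF on a level to a PMF on
the level below. On a single-vertex level there is only one PMF. Since there
are infinitely many such levels, there is exactly one central source, which
proves (b). For $v\in V_j$, $\mu(v)$ is the relative frequency of $v$ in $x$.
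Hence $f(v)\geq(\log|V_j|-1)/q_j\geq k$, which proves (c). \hfill$\Box$

On a single-vertex level we have $f=0$. So (b) and (c) imply that
$\liminf_nf_n=0$ and $\limsup_nf_n=\infty$ on every path.

\subsection{Proof of Theorem 1.5}

Suppose that the series in (\ref{test}) diverges. Let $\hat d_n$ be the least
power of two that is at least $d_n$, so that $d_n\leq\hat d_n<2d_n$. There are
two cases.

{\it Part 1: The case $\sum_nd_n^{-1}\log\bar m_n=\infty$.} Apply Lemma 5.1 with
$q_n=\hat d_n$ and $l_n=\bar m_n$. If $d_n=\beta^n$, we are necessarily in this
case, and we take $q_n=\beta^n$ instead. Then $|E(v)|=\beta$ for all
$v\notin V_0$.

{\it Part 2: The case $\sum_n1/(nd_n)=\infty$.} We build a diagram without
twins. The idea is to start from Lemma 5.1 and to create the members of each
twin class at different levels.

Let $t_1<t_2<\cdots$ be the distinct values of $\hat d_n$, and suppose that
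$t_j$ is taken at $L_j$ consecutive indices $n$. The sum of $1/n$ over these
indices is at most $1+\ln L_j$. Hence $\sum_j(1+\ln L_j)/t_j=\infty$. Since
$\sum_j1/t_j\leq2$, it follows that
\begin{equation}
\sum_{j:\,L_j\geq2}\frac{\log(L_j-1)}{2t_j}=\infty.
\label{diverge}\end{equation}
Form a sequence of pairs $(q,l)$ by listing, for $j=1,2,\ldots$, the pair
$(t_j,1)$, followed by the pair $(2t_j,L_j-1)$ if $L_j\geq2$. By
(\ref{diverge}), Lemma 5.1 applies to this sequence. Let $D_0$ be the resulting
diagram.

Fix $j$ with $L_j\geq2$. Let $V'$ and $V''$ be the two levels of $D_0$ belonging
to $j$, with heights $t_j$ and $2t_j$. Each $v\in V''$ receives two edges.
Number each twin class as in Section 4, so that ${\rm rk}(v)\leq L_j-1$. Put
$V^{(0)}=V'$, and replace $V''$ by levels $V^{(1)},\ldots,V^{(L_j-1)}$, where
$V^{(i)}$ consists of
\begin{itemize}
\item a copy of each $v\in V''$ with ${\rm rk}(v)\leq i$, and
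\item a copy of each $u\in V'$ that sends an edge to some $v\in V''$ with
${\rm rk}(v)>i$.
\end{itemize}
In $V^{(i)}$, the copy of a vertex $v\in V''$ of rank $i$ receives its two
ordered edges from the copies in $V^{(i-1)}$ of its original sources. Every
other vertex of $V^{(i)}$ receives one edge, from its own copy in $V^{(i-1)}$.
Every vertex of $V^{(i-1)}$ then emits an edge. The last level $V^{(L_j-1)}$ is
identified with $V''$. Do this for every $j$ with $L_j\geq2$, and call the
result $D$.

No level of $D$ contains distinct twins. For the levels with $l=1$ this comes
from Lemma 5.1. In $V^{(i)}$, the vertices receiving two edges all have rank
$i$, so they come from different twin classes, and the vertices receiving one
edge have different sources. Exactly $L_j$ consecutive levels of $D$ belong to
$j$, and all heights on them are at least $t_j$. Thus all heights on level $n$
of $D$ are at least $\hat d_n\geq d_n$, and $D\in{\cal D}$.

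Finally, the number of paths between any two vertices of $D_0$ is unchanged in
$D$. The single-vertex levels are still present, so $D$ has exactly one central
source. On the levels coming from $D_0$, the functions $d$, $\mu$ and $f$ keep
their values. By Lemma 5.1, $\liminf_nf_n=0$ and $\limsup_nf_n=\infty$ on every
path of $D$. \hfill$\Box$

\end{document}
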